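# Free Variables and Accelerated Gradient Steps in Barrier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A barrier method based on the Schur complement needs a leading block that is easy to invert. Free variables make this block singular, and a nonseparable objective can make it dense. We analyze methods that use a diagonal term in place of the Hessian of the objective.

It is first shown that any fixed, strictly monotone equation for the reduced cost of a free variable can force exponentially many feasible path-following steps on a linear program, when the primal and dual steplengths are equal.

A method with a moving equation is then given. It applies to convex programs with a $\nu$-self-concordant barrier, a strictly feasible point and an objective defined on the whole space. Given a suitably centered start and bounds on the problem constants, it attains the optimal gradient complexity for smooth and for Lipschitz objectives, up to an additive logarithm. It evaluates and factorizes the barrier Hessian only $O(\sqrt\nu\ln(1/\epsilon))$ times. The number of linear solves is of the order of the sum of these two counts, rather than their product.

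**Key words.** Barrier methods, free variables, convex programming, accelerated gradient methods

## 1. Introduction

We consider convex programs of the form

$$\underset{x}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad Ax=b,\quad x_B\in Q. \tag{1.1}$$

Here $x_B$ consists of the first $n$ components of $x$, the other components are free, and $Q$ is a convex set with a barrier $F$ of parameter $\nu$. In the principal example, $Q$ is the nonnegative orthant, $F(x)=-\sum_{j\le n}\ln x_j$ and $\nu=n$.

For a linear program without free variables, a barrier method needs $O(\sqrt n\ln(1/\epsilon))$ factorizations of matrices $ADA^T$ with $D$ positive and diagonal. Gill, Murray, Ponceleón and Saunders [10] observed that there is considerable freedom in the choice of $D$. They proposed equations that give a free variable a positive diagonal entry. They also discussed the reuse of factorizations and the extension to convex objectives, but gave no complexity bounds. We ask what it costs to solve (1.1) with only such matrices and the gradient of $f$.

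Section 2 shows that the equations of [10] for a free variable do not preserve the polynomial bound for path-following. Sections 3 and 4 contain the main result. Suppose that $\nabla f$ has Lipschitz constant $L$, and that the starting point is suitably centered and within a known distance $R$ of a solution. Let $\Lambda$ denote, roughly, the logarithm of the required reduction in the error. Then an error $O(\epsilon)$ is reached with

$$K=O\big(R\sqrt{L/\epsilon}+\Lambda\big)\ \text{gradients},\qquad J=O(\sqrt\nu\,\Lambda)\ \text{factorizations},\qquad K+2J\ \text{solves}.$$

If $f$ is $\sigma$-strongly convex, then $K=O(\sqrt{L/\sigma}\,\Lambda)$. The same bound on $J$ holds for nonsmooth Lipschitz objectives. Thus the gradient count is that of an *unconstrained* problem, and the factorization count is that of *one* problem with a linear objective. Section 5 treats infeasible starting points, linear programs with free variables, and stochastic gradients.

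The earlier approaches known to us do not give both counts at once. An accelerated method with inexact projections [21] has the right value of $K$, but computing each projection by a barrier method gives a bound of order $K\sqrt\nu$ factorizations, apart from logarithms. Conjugate gradients with a constraint preconditioner [6] keep $J$ small for a quadratic program, but the standard bound is then of order $J\sqrt{L/\sigma}$ products and solves. Conditional gradient sliding [13] has the right $K$ and solves $O(1/\epsilon)$ linear subproblems. Methods with very few projections [15] have bounds that depend on regularity constants of the constraints. Gatmiry and Mhammedi [9] reuse barrier Hessians in the harder setting of online optimization, where their number of inversions grows as a power of the number of rounds. Methods that apply a barrier to $f$ itself, such as [14], need self-concordant barriers for epigraphs. Vladu [22] considers the different situation in which only gradients of the *barrier* are available.

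Diagonal regularization of free variables was studied by Mészáros [16], and Anjos and Burer [3] proved global convergence. Pougkakiotis and Gondzio [20] proved an $O(n^4\ln(1/\epsilon))$ bound for a regularized method for quadratic programs, under boundedness assumptions.

Our major iteration uses the averaging scheme of accelerated gradient methods [4, 8, 12]. Interior versions of that scheme [4] keep the auxiliary sequence inside $Q$. Here the auxiliary sequence may leave $Q$, and the barrier acts only on the *change* in the averaged sequence. This is a form of Hessian-driven damping [2], related to the fact that proximal iterates for a linear objective lie on a central path [11]. We show that this damping bounds the length of the whole trajectory in the barrier metric. The use of that length to count Newton steps follows Nesterov and Todd [19].

### 1.1. Notation and Assumptions

The two-norm is written $\|\cdot\|$. A point is *interior* if $x_B\in\operatorname{int}Q$, and *strictly feasible* if also $Ax=b$. Arithmetic is exact. We assume the following.

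(i) $A$ has full row rank, and (1.1) has a solution $x^*$ and a strictly feasible point.

(ii) $Q$ is closed and convex and contains no line, and $F$ is a $\nu$-self-concordant barrier for $Q$, with $\nu\ge1$.

(iii) $f$ is convex and finite on the whole space. There are known constants $\sigma,L,M\ge0$ and a computable subgradient $g$ such that, for all $x$ and $w$,

$$\tfrac{\sigma}{2}\|x-w\|^2\le f(x)-f(w)-g(w)^T(x-w)\le\tfrac L2\|x-w\|^2+M\|x-w\|. \tag{1.2}$$

A smooth objective has $M=0$. A Lipschitz objective satisfies (1.2) with $\sigma=L=0$ and $M$ equal to twice its Lipschitz constant. Write $f^*=f(x^*)$. By (i) there is a multiplier $y^*$ with

$$f(x)\ge f^*+y^{*T}(Ax-b)\quad\text{whenever } x_B\in Q. \tag{1.3}$$

We regard $F$ as a function of $x$ that does not depend on the free components, and write $\|p\|_x^2=p^T\nabla^2F(x)p$. The dual norm $\|z\|_x^*$ is defined for vectors whose free components are zero.

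We use the following standard facts [18, Sections 4.1–4.2]. Let $x$ be interior and put $d=\|x'-x\|_x$. If $d<1$, then $x'$ is interior, and the primal and dual norms at $x$ and $x'$ differ by a factor of at most $1/(1-d)$. Moreover,

$$\|\nabla F(x')-\nabla F(x)-\nabla^2F(x)(x'-x)\|_x^*\le d^2/(1-d). \tag{1.4}$$

For every interior $x'$,

$$F(x')\ge F(x)+\nabla F(x)^T(x'-x)+d-\ln(1+d). \tag{1.5}$$

Finally, if $x'_B\in Q$ and $0<\zeta\le1$, then

$$F(x'+\zeta(x-x'))\le F(x)+\nu\ln(1/\zeta). \tag{1.6}$$

## 2. Fixed Equations for a Free Variable

In this section $f(x)=c^Tx$, $Q$ is the orthant, and $x_r$ is the only free variable. Let $z=c-A^Ty$. Suppose that the optimality condition $z_r=0$ is replaced by

$$z_r+\psi(x_r,\mu)=0, \tag{2.1}$$

where $\mu$ is the barrier parameter and $\partial\psi/\partial x_r>0$. This derivative is the diagonal entry assigned to $x_r$. The two proposals of [10, Section 9] correspond to $\psi=\mu x_r$ and $\psi=-\mu e^{-x_r}$.

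Put $\operatorname{gap}(x,z)=x_B^Tz_B$ and fix an integer $G\ge n$. A sequence of iterates is called *admissible* if it has three properties.

- Every iterate satisfies $Ax=b$, $A^Ty+z=c$, $x_B>0$, $z_B>0$ and $\operatorname{gap}(x,z)\le G$.
- Every step uses one steplength in $(0,1]$ for all variables. Its direction satisfies $z_j\Delta x_j+x_j\Delta z_j=\mu-x_jz_j$ for $j\le n$, for some $\mu\in[0,G/n]$ that may vary between steps.
- The first iterate satisfies $|z_r+\psi(x_r,1)|\le\frac12|\psi(x_r,1)|$.

This describes a feasible method that follows the trajectory defined by (2.1), from the time that it reaches $\mu=1$.

Let $T(s)=\min\{2s,2-2s\}$. Consider the polytope in the variables $s_0,\dots,s_d$ given by $0\le s_i\le T(s_{i-1})$ for $1\le i\le d$. Define

$$q(s)=s_0-\sum_{i=1}^d4^{-i}s_i,\qquad e_i=T(s_{i-1})-s_i\ge0.$$

This is the sawtooth representation of the square; see [23, 5].

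**Lemma 2.1.** *On this polytope,*

$$q(s)\ge s_0^2+\sum_{i=1}^d4^{-i}e_i^2+4^{-d}s_d(1-s_d),$$

*with equality if every $e_i$ is zero.*

**Proof.** Let $V(s)=s(1-s)$, so that $4V=2T-T^2$. Since $T\le1$,

$$4V(s_{i-1})-s_i-V(s_i)=e_i\big(2-2T(s_{i-1})+e_i\big)\ge e_i^2.$$

Multiply by $4^{-i}$ and sum over $i$. ∎

**Theorem 2.1.** *Fix $\psi$, and let $d\ge6$, $n=3d+1$ and $G\ge n$. There is a strictly feasible linear program with a compact feasible region, $n$ nonnegative variables, one free variable, and integer data of $O(d+\ln G)$ bits each, with the following property. Every admissible sequence needs at least $2^d/(16\sqrt d)$ steps to reach $c^Tx\le c^Tx^*+1$.*

**Proof.** After changing the sign of $x_r$ if necessary, there are an integer $\beta$ and a number $S>0$ such that $\psi(\cdot,1)\ge S$ on $[\beta,\infty)$. Let $C=4^{d+1}G$ and $W=\lceil4C/S\rceil$. Write the polytope with $2d$ slack variables, add the equation $x_r=\beta+Ws_0$, and minimize $C(q(s)-2s_0)$. The point with all $s_i=\frac12$ is strictly feasible.

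For any feasible $x'$, the linear equations and $z_B\ge0$ give

$$c^T(x-x')\le z_r(x_r-x_r')+\operatorname{gap}(x,z). \tag{2.2}$$

At the first iterate $z_r\le-S/2$. Taking $s'=0$ in (2.2) gives $Cq(s)\le G$, so that $s_0\le\frac14$. The optimal value is $-C$, and Lemma 2.1 shows that the error is at least $C(1-s_0)^2$. Hence $s_0\ge\frac34$ at the last iterate.

Along a step, the gap is the sum of an affine function with values in $[0,G]$ and a multiple of the squared steplength. The second term is at most $G$ at the end of the step. The gap is therefore at most $2G$ on the whole polygonal path.

At any point of this path, apply (2.2) to the point $x'$ with the same $s_0$ and all $e_i'=0$. Lemma 2.1 gives

$$\sum_i4^{-i}e_i^2\le4^{-d-1}+2G/C\le4^{-d}.$$

Let $j$ be the largest integer with $2^{j-d}\sqrt d\le\frac14$, so that $j\ge2$. Since $T$ has Lipschitz constant 2, its $j$-fold iterate satisfies

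$$|s_j-T^j(s_0)|\le\sum_{i\le j}2^{j-i}e_i\le2^{j-d}\sqrt d\le\tfrac14.$$

The function $T^j$ alternates between 0 and 1 at the $2^{j-1}+1$ multiples of $2^{-j}$ in $[\frac14,\frac34]$. At the times when $s_0$ first reaches these values, $s_j$ is alternately at most $\frac14$ and at least $\frac34$. Since $s_j$ is affine along each step, there are at least $2^{j-1}>2^d/(16\sqrt d)$ steps. ∎

For $\psi=\mu x_r$ we may take $\beta=S=\lceil2\sqrt C\rceil$. With $G=2n$, the bound becomes $\Omega(R/\ln R)$, where $R=|x_r^*|$.

Counting segments in this way follows Allamigeon et al. [1]. Their examples concern the ordinary central path and need data with exponentially many bits.

## 3. An Accelerated Barrier Method

We return to problem (1.1). From now on $z$ is a vector with zero free components that approximates $-\nabla F(x)$. A pair $(x,z)$ is *centered* if $x$ is interior and

$$\|z+\nabla F(x)\|_x^*\le\tfrac1{20}.$$

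For the orthant this means $\sum_{j\le n}(x_jz_j-1)^2\le1/400$.

The method has positive parameters $\epsilon,R,E,\Gamma$, with $\Gamma\ge\max\{2\epsilon,\sigma R^2\}$. A further parameter $\omega_{\min}\ge0$ is a lower bound on the diagonal term, and may be zero. We write $\Lambda=\ln(2\Gamma/\epsilon)$.

### 3.1. The Major Iteration

A major iteration starts from a centered pair $(x,z)$, an auxiliary point $v$, and positive scalars $t,\gamma$ with $\sigma t\le\gamma$. Let $\omega$ be the least integer power of two such that

$$\omega\ge\max\big\{\omega_{\min},\ 4\gamma,\ 4\sqrt{Lt\gamma},\ 4M^2t/\epsilon\big\}. \tag{3.1}$$

Choose $\tau\in[\gamma/\omega,\,2\gamma/\omega]$ and $a$ so that

$$a=\frac{\tau t}{1-\tau},\qquad \omega\tau=\gamma+\sigma a. \tag{3.2}$$

Such a $\tau$ exists by continuity, since $\tau\le\frac12$ and $0\le\sigma a\le\gamma$ on this interval. The new scalars are $t^+=t+a$ and $\gamma^+=\gamma+\sigma a$. From (3.1) and (3.2),

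$$a=\tau t^+,\qquad t^+\le2t,\qquad Lt^+\tau^2\le\gamma/2,\qquad aM^2\le\epsilon\gamma. \tag{3.3}$$

One subgradient is evaluated, at $w=x+\tau(v-x)$. Set

$$h=(\gamma+\sigma a\tau)(v-x)-a\,g(w),\qquad r=\tau(b-Ax). \tag{3.4}$$

The minor iterations find a centered pair $(x^+,z^+)=(x+\Delta x,\,z+\Delta z)$ such that

$$\omega\Delta x-\Delta z-h\in\operatorname{range}(A^T),\qquad A\Delta x=r. \tag{3.5}$$

Finally, $v^+=x+\Delta x/\tau$. For a free variable, (3.5) takes the place of (2.1), and its right-hand side moves with $v$.

### 3.2. The Minor Iterations

Let $H=\nabla^2F(\bar x)$, where $\bar x$ is the point at which the last factorization was made. We write $p=\operatorname{Solve}(h,r)$ for the solution of the KKT system

$$\begin{pmatrix}H+\omega I&A^T\\ A&0\end{pmatrix}\begin{pmatrix}p\\-y\end{pmatrix}=\begin{pmatrix}h\\ r\end{pmatrix}. \tag{3.6}$$

For the orthant, $H+\omega I$ is positive and diagonal, so the Cholesky factors of $A(H+\omega I)^{-1}A^T$ suffice.

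The procedure *Refactor* sets $\bar x=x$, $\bar e=z+\nabla F(x)$ and $s=0$. It factorizes (3.6) and computes a centering direction

$$p_c=\operatorname{Solve}(-\bar e,0),\qquad q_c=-\bar e-Hp_c.$$

The scalar $s$ records the distance traveled since the factorization. The centering direction is applied in proportion to this distance, so one Newton step may be spread over many major iterations.

**Algorithm AB** (Model Accelerated Barrier Algorithm)

```
Set x = x₀ (interior), z = −∇F(x₀), v = v₀, t = E/Γ, γ = E/R²;
while t < E/ε do
    Compute ω, τ, a, h, r from (3.1), (3.2) and (3.4);
    if this is the first iteration or ω has changed then Refactor;
    Set x_old = x, θ = 0;
    while θ < 1 do
        Set p = Solve(h, r), λ = 10 (pᵀHp)^(1/2);
        Set α = min{1 − θ, (1 − s)/λ}, ρ = αλ;
        Set x = x + αp + ρp_c,  z = z − αHp + ρq_c;
        Set θ = θ + α,  s = s + ρ;
        if s = 1 then Refactor;
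    end do;
    Set v = x_old + (x − x_old)/τ,  t = t + a,  γ = γ + σa;
end do
```

If $\lambda=0$, we take $\alpha=1-\theta$. Derivatives of $F$ are evaluated only at points where a factorization is made.

## 4. Convergence

For interior points $u$ and $x$, define

$$D(u;x,z)=F(u)-F(x)+z^T(u-x).$$

Suppose that $(x,z)$ is centered and let $d=\|u-x\|_x$. Then (1.5) gives $D(u;x,z)\ge\frac{19}{20}d-\ln(1+d)$. Consequently,

$$D(u;x,z)\ge-\tfrac1{20}\ln(1+d)\qquad\text{and}\qquad D(u;x,z)\ge-\tfrac1{400}. \tag{4.1}$$

Observe also that any solution of (3.5) with $h=0$ and $r=0$ satisfies

$$\Delta x^T\Delta z=\omega\|\Delta x\|^2\ge0. \tag{4.2}$$

### 4.1. Convergence of the Minor Iterations

**Lemma 4.1.** *Every pair $(x,z)$ generated by Algorithm AB is centered. The change $(\delta x,\delta z)$ made by a minor iteration starting at $x$ satisfies*

$$\|\delta x\|_x\le\tfrac3{17}\rho,\qquad-\delta x^T\delta z\ge\tfrac1{200}\rho^2.$$

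**Proof.** We use induction, so that $\|\bar e\|^*_{\bar x}\le\frac1{20}$. The pair $(p_c,q_c)$ solves the homogeneous form of (3.5), and hence $p_c^Tq_c\ge0$. It follows that

$$\|Hp_c-q_c\|_{\bar x}^*\le\|Hp_c+q_c\|_{\bar x}^*\le\tfrac1{20},\qquad\|p_c\|_{\bar x}\le\tfrac1{20}.$$

Since $\alpha\|p\|_{\bar x}=\rho/10$, we have $\|\delta x\|_{\bar x}\le\frac3{20}\rho$. Furthermore,

$$H\delta x+\delta z=-\rho\bar e,\qquad H\delta x-\delta z=2\alpha Hp+\rho(Hp_c-q_c). \tag{4.3}$$

The dual norms at $\bar x$ of these vectors are at most $\rho/20$ and at least $3\rho/20$, respectively. Subtracting their squares gives $-4\,\delta x^T\delta z\ge\rho^2/50$.

At any point reached with the current factors, $d=\|x-\bar x\|_{\bar x}\le\frac3{20}s$. Such a point is interior, and comparison of norms gives the bound on $\|\delta x\|_x$. Summing the first equation of (4.3) over the steps since the factorization gives

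$$z+\nabla F(x)=(1-s)\bar e+\big(\nabla F(x)-\nabla F(\bar x)-H(x-\bar x)\big).$$

By (1.4),

$$\|z+\nabla F(x)\|_x^*\le\frac1{1-d}\Big(\frac{1-s}{20}+\frac{d^2}{1-d}\Big).$$

This is at most $\frac1{20}$, because $d^2/(1-d)+d/20\le0.034\,s\le s/20$. ∎

The next lemma bounds the distance traveled in a major iteration in terms of its endpoints alone. The bound does not involve $\omega$.

**Lemma 4.2.** *Each major iteration contains finitely many minor iterations and produces a solution of (3.5). If $\ell$ is the sum of their values of $\rho$, then*

$$-\Delta x^T\Delta z\ge\ell^2/200,\qquad D(x^+;x,z)\ge-\ell/80.$$

**Proof.** Consider any initial run of minor iterations, with steps $(\delta x_i,\delta z_i)$ and scalars $\alpha_i>0$ and $\rho_i$. For the moment, let $\Delta x$, $\Delta z$, $\theta$ and $\ell$ denote the corresponding sums.

Whichever factors are in use, step $i$ solves (3.5) with $(h,r)$ replaced by $\alpha_i(h,r)$. Thus the sum solves it with $\theta(h,r)$, and (4.2) gives

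$$\Big(\delta x_i-\frac{\alpha_i}\theta\Delta x\Big)^T\Big(\delta z_i-\frac{\alpha_i}\theta\Delta z\Big)\ge0.$$

Multiply by $\theta/\alpha_i$ and sum. Lemma 4.1 and the Cauchy–Schwarz inequality yield

$$-\Delta x^T\Delta z\ge-\sum_i\frac\theta{\alpha_i}\,\delta x_i^T\delta z_i\ge\frac\theta{200}\sum_i\frac{\rho_i^2}{\alpha_i}\ge\frac{\ell^2}{200}. \tag{4.4}$$

To prove termination, let $u$ be strictly feasible. Put $\hat x=x+\theta\tau(u-x)$ and $(x',z')=(x+\Delta x,z+\Delta z)$. Then $A(x'-\hat x)=0$, so that

$$(\omega\Delta x-\theta h+z)^T(x'-\hat x)=z'^T(x'-\hat x)\le F(\hat x)-F(x')+1,$$

where the inequality follows from (4.1). The point $\hat x$ lies in a fixed compact segment of interior points, and $F$ is bounded below by an affine function. Since the left-hand side contains $\omega\|\Delta x\|^2$, it follows that $\Delta x$ is bounded and $F(x')$ is bounded above, uniformly over all initial runs.

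Hence $x'$ lies in a compact set of interior points, and centeredness bounds $z'$. By (4.4), $\ell$ is bounded. An infinite run would have $\rho_i=1$ after its first step, so the run ends with $\theta=1$.

Finally, let $x^0=x,\dots,x^m=x^+$ be the minor iterates, and put $d_i=\|x^{i+1}-x^i\|_{x^i}$. Comparison of norms gives

$$1+\|x^+-x^i\|_{x^i}\le\frac{1+\|x^+-x^{i+1}\|_{x^{i+1}}}{1-d_i}.$$

By Lemma 4.1, $-\ln(1-d_i)\le d_i/(1-d_i)$ is at most one quarter of the corresponding $\rho$. Therefore $\ln(1+\|\Delta x\|_x)\le\ell/4$, and (4.1) completes the proof. ∎

### 4.2. Convergence of the Major Iterations

Fix a strictly feasible point $u$ and define the merit function

$$\Phi=t\big(f(x)-f(u)\big)+\tfrac\gamma2\|v-u\|^2+D(u;x,z).$$

It is used only in the analysis.

**Lemma 4.3.** *Each major iteration satisfies*

$$\Phi^++\frac{\ell^2}{800\,\tau}\le\Phi+a\epsilon+\frac\tau{32}.$$

**Proof.** Write $g=g(w)$ and $d=\|v^+-v\|$. By (3.2) and (3.4), the conditions (3.5) are equivalent to $Av^+=b$ and

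$$ag+\sigma a(v^+-w)+\gamma(v^+-v)-\Delta z\in\operatorname{range}(A^T).$$

Take the inner product with $v^+-u$, which lies in the null space of $A$. Expanding squares and discarding the term in $\|v^+-w\|^2$ gives

$$ag^T(v^+-u)\le\tfrac{\sigma a}2\|w-u\|^2+\tfrac\gamma2\|v-u\|^2-\tfrac{\gamma^+}2\|v^+-u\|^2-\tfrac\gamma2d^2+\Delta z^T(v^+-u). \tag{4.5}$$

We have $x^+-w=\tau(v^+-v)$ and $t^+x^+=tx+av^+$. Thus (1.2) and (3.3) imply

$$\begin{aligned}t^+f(x^+)&\le t^+\big(f(w)+g^T(x^+-w)\big)+\tfrac\gamma4d^2+aMd\\&\le tf(x)+af(u)-\tfrac{\sigma a}2\|w-u\|^2+ag^T(v^+-u)+\tfrac\gamma4d^2+aMd.\end{aligned} \tag{4.6}$$

The definition of $D$ gives

$$D(u;x^+,z^+)-D(u;x,z)=\Delta z^T(u-x^+)-D(x^+;x,z). \tag{4.7}$$

Add (4.5), (4.6) and (4.7). Since $v^+-x^+=\frac{1-\tau}\tau\Delta x$ and $aMd-\frac\gamma4d^2\le a^2M^2/\gamma\le a\epsilon$, we obtain

$$\Phi^+\le\Phi+a\epsilon+\frac{1-\tau}\tau\Delta x^T\Delta z-D(x^+;x,z).$$

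By Lemma 4.2 and $\tau\le\frac12$, the last two terms sum to at most $-\ell^2/(400\tau)+\ell/80$. The result follows from $\ell/80\le\ell^2/(800\tau)+\tau/32$. ∎

The factor $1/\tau$ in this lemma separates the two complexities. The sum of the values of $\tau$ is logarithmic, however many major iterations there are.

**Theorem 4.1.** *Let assumptions (i)–(iii) hold. Let $x_0$ be interior, not necessarily feasible, and let $u$ be strictly feasible with $f(u)\le f^*+\epsilon$. Suppose that*

$$R\ge\|u-v_0\|,\qquad E\ge\max\big\{\Lambda,\ D(u;x_0,-\nabla F(x_0))\big\},$$

$$\Gamma\ge\max\big\{2\epsilon,\ \sigma R^2,\ f(x_0)-f^*,\ |y^{*T}(Ax_0-b)|\big\}.$$

*Then Algorithm AB stops at an interior point $x$ with*

$$f(x)\le f^*+5\epsilon,\qquad\|Ax-b\|\le(\epsilon/\Gamma)\,\|Ax_0-b\|.$$

*It uses $K$ subgradients, $J$ factorizations and at most $K+2J$ solves, where*

$$J\le83\sqrt{E\Lambda}, \tag{4.8}$$

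$$K\le\Big(8+\frac{2\omega_{\min}R^2}E\Big)\Lambda+23R\sqrt{\frac L\epsilon}+\frac{16M^2R^2}{\epsilon^2}. \tag{4.9}$$

*If $\sigma>0$, the last two terms of (4.9) may be replaced by $8\big(\sqrt{L/\sigma}+M^2/(\sigma\epsilon)\big)\Lambda$.*

**Proof.** Index the major iterations by $k$. From (3.1) and $\tau_k\ge\gamma_k/\omega_k$,

$$\frac1{\tau_k}\le8+\frac{2\omega_{\min}}{\gamma_k}+8\sqrt{\frac{Lt_k}{\gamma_k}}+\frac{8M^2t_k}{\epsilon\gamma_k}. \tag{4.10}$$

Since $\gamma_k\ge E/R^2$, the values $\tau_k$ are bounded away from zero while $t_k<E/\epsilon$. The algorithm therefore stops, with $E/\epsilon\le t_K\le2E/\epsilon$. From $\tau_k=1-t_k/t_{k+1}$ we have

$$\sum_k\tau_k\le\ln(t_K/t_0)\le\Lambda,\qquad\sum_k\tau_k\sqrt{t_k}\le2\sqrt{t_K},\qquad\sum_k\tau_kt_k\le t_K.$$

Multiplying (4.10) by $\tau_k$ and summing gives (4.9). If $\sigma>0$, use $t_k/\gamma_k\le1/\sigma$ in the last two terms instead.

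The hypotheses give $\Phi_0\le\frac52E$. Summing Lemma 4.3 yields

$$\Phi_K+\frac1{800}\sum_k\frac{\ell_k^2}{\tau_k}\le\frac52E+\epsilon t_K+\frac E{32}. \tag{4.11}$$

By (4.1) and $E\ge\Lambda>1$, it follows that $t_K(f(x_K)-f(u))\le3E+\epsilon t_K$. Hence $f(x_K)\le f^*+5\epsilon$. By (3.5), $t_k(Ax_k-b)$ is independent of $k$, which gives the bound on the residual.

The same invariant and (1.3) show that

$$t_K\big(f(x_K)-f(u)\big)\ge-\epsilon t_K-t_0\,|y^{*T}(Ax_0-b)|\ge-3E. \tag{4.12}$$

Thus $\Phi_K\ge-3E-\frac1{400}$, and (4.11) gives $\sum_k\ell_k^2/\tau_k\le6400E$. By the Cauchy–Schwarz inequality,

$$\sum_k\ell_k\le\Big(\sum_k\tau_k\Big)^{1/2}\Big(\sum_k\frac{\ell_k^2}{\tau_k}\Big)^{1/2}\le80\sqrt{E\Lambda}.$$

This bounds the number of factorizations caused by $s=1$.

The right-hand side of (3.1) is nondecreasing in $k$. Its ratio to $t_k$ is nonincreasing, because $\gamma_k-\sigma t_k$ is a nonnegative constant. Hence $\omega$ is nondecreasing and takes at most $2+\Lambda/\ln2\le3\Lambda$ values. This proves (4.8).

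Every minor iteration ends with $\theta=1$ or with a factorization, so there are at most $K+J$ of them. Each needs one solve, and each factorization needs one more. ∎

For problems of sufficiently large dimension, the terms $R\sqrt{L/\epsilon}$ and $M^2R^2/\epsilon^2$ match the lower bounds for first-order methods without constraints [17, 18]. So does the factor $\sqrt{L/\sigma}$ in the smooth, strongly convex case.

## 5. Some Consequences

### 5.1. The Starting Point

The starting point determines how small $E$ may be.

**Corollary 5.1.** *Let (i)–(iii) hold, and let $x_0=v_0$ be strictly feasible with*

$$\nabla F(x_0)^T(x_0-x^*)\le\nu. \tag{5.1}$$

*Let $R\ge\|x^*-x_0\|$ and $\Gamma\ge\max\{2\epsilon,\sigma R^2,f(x_0)-f^*\}$. Then Theorem 4.1 holds for every $E\ge2\nu\Lambda$, and all iterates $x$ are strictly feasible. For $E=2\nu\Lambda$ and $\omega_{\min}=0$,*

$$J=O(\sqrt\nu\,\Lambda),\qquad K=O\big(\Lambda+R\sqrt{L/\epsilon}+M^2R^2/\epsilon^2\big).$$

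**Proof.** Take $u=x^*+(\epsilon/\Gamma)(x_0-x^*)$. Convexity gives $f(u)\le f^*+\epsilon$. By (1.6) and (5.1),

$$D(u;x_0,-\nabla F(x_0))\le\nu\ln(\Gamma/\epsilon)+\nu\le2\nu\Lambda.$$

Since $r=0$ throughout, feasibility is maintained. ∎

Condition (5.1) holds at the analytic center, if there is one, and at every point of the central path.

For the orthant, a feasible starting point is unnecessary. Let $\hat x$ be strictly feasible, and suppose that $(x_0)_j\ge\max\{x_j^*,\hat x_j\}$ for $j\le n$. Take $u=x^*+\zeta(\hat x-x^*)$, where $0<\zeta\le1$ and $\zeta(f(\hat x)-f^*)\le\epsilon$. Then

$$D(u;x_0,-\nabla F(x_0))\le\sum_{j\le n}\ln\frac{(x_0)_j}{\zeta\hat x_j}.$$

Again $J$ is of order $\sqrt n$ times a logarithm. The algorithm needs only a bound on this sum, and not the point $\hat x$.

### 5.2. Linear Programs with Free Variables

With $\psi=\mu x_r$, the leading block of the primal barrier method has entries $\mu/x_j^2$ for the bounded variables and $\mu$ for the free ones. After division by $\mu$, the free entries correspond to $\omega=1$ in (3.6). The next result bounds the cost of requiring a diagonal of any prescribed size.

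**Corollary 5.2.** *In Corollary 5.1, let $f$ be linear and let $\omega_{\min}\ge0$ be given. For a suitable $E$, every matrix has $\omega\ge\omega_{\min}$, and the total number of factorizations and solves is*

$$O\big(\sqrt\nu\,\Lambda+(\omega_{\min}R^2\Lambda^2)^{1/3}\big).$$

**Proof.** Put $\sigma=L=M=0$ and $E=\max\{2\nu\Lambda,\ (\omega_{\min}R^2)^{2/3}\Lambda^{1/3}\}$ in (4.8) and (4.9). ∎

For a linear program, the usual $O(\sqrt n\,\Lambda)$ bound is therefore retained whenever $\omega_{\min}\le n^{3/2}\Lambda/R^2$, whatever the number of free variables.

With $\omega_{\min}=1$, the examples given after Theorem 2.1 are solved to unit accuracy from the analytic center in $O((R\ln R)^{2/3})$ solves. Admissible sequences for the fixed equation need $\Omega(R/\ln R)$ steps. The exponent $2/3$ also occurs in acceleration with a ball oracle [7].

### 5.3. Stochastic Gradients

**Corollary 5.3.** *In Theorem 4.1, suppose that $g(w)+\xi$ is used in place of $g(w)$. Assume that, conditionally on the past, $\xi$ has mean zero and $\|\xi\|^2$ has mean at most $M^2$. Then the bounds on $K$ and on the residual are unchanged. The expected error in $f$ is at most $8\epsilon$, and the expected value of $J$ is $O(\sqrt{E\Lambda})$.*

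**Proof.** The scalars $t,\gamma,\omega,\tau$ are deterministic, and Lemmas 4.1 and 4.2 hold for any $h$. The right-hand side of (4.5) acquires the term

$$a\xi^T(u-v^+)\le a\xi^T(u-v)+a\|\xi\|d.$$

Hence Lemma 4.3 holds with $a\epsilon$ replaced by $a\xi^T(u-v)+a^2(M+\|\xi\|)^2/\gamma$. By (3.3), this has conditional mean at most $4a\epsilon$.

The lower bounds (4.1) and (4.12) hold at every iteration of every realization. It follows by induction that $\Phi$ and $\|v-u\|^2$ are integrable. Thus (4.11) holds in expectation with $4\epsilon t_K$ in place of $\epsilon t_K$. The rest of the proof is unchanged apart from constants. ∎

## 6. Further Comments

Algorithm AB is a model algorithm. Its steps are short, its constants have not been optimized, and no claim is made about its numerical performance. It requires bounds on the problem constants. It also evaluates $g$ at points $w$ for which $w_B$ may lie outside $Q$, so an objective defined only on the feasible region must first be extended.

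Theorem 2.1 is restricted to admissible sequences. It does not cover different primal and dual steplengths, or a method that abandons the trajectory by increasing $\mu$ greatly. We have not shown that the exponent in Corollary 5.2 is the best possible.

Convexity is used in Lemma 4.3, where one comparison point serves for all iterations. Whether the two complexities can also be separated for a nonconvex objective is left open.
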